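\documentclass[11pt,letterpaper]{article}

\usepackage{tikz}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Reconstructing a Directed Rooted Tree from Path Queries\\
Without Searching for Separators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang and Honorio that a directed rooted tree with $n$ nodes and degree at most $d$ can be reconstructed from \emph{path queries} in $\O(dn\log^2 n)$ expected time.
The algorithm draws two random nodes, cuts an edge just below their lowest common ancestor, and recurses on both sides, whatever their sizes.
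It has no sorting, binary search or retries, and it does not need to know $d$.
The analysis consists of one observation on postorder numbers and one induction, and it gives the stronger bound $\O(dn\log n)$.
For $d \geq 2$, a few more lines give $\O(dn\log_d n)$, a bound due to Roychoudhury and Yadav.
\end{abstract}

\section{Introduction}

In a hierarchy of causes and effects, or of documents derived from one another, an experiment can often tell whether one item lies upstream of another, but not whether the link is direct.
Such an experiment is a \emph{path query} on a hidden directed rooted tree.
Testing all pairs determines the tree at quadratic cost.
Wang and Honorio~\cite[Theorem~1]{Wang16} proved that a tree with $n$ nodes and degree at most $d$ can instead be reconstructed in $\O(dn\log^2 n)$ expected time, and in $\O(\frac{1}{\delta}\,dn\log^2 n)$ time with probability at least $1-\delta$.
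Our aim is a simpler proof of these guarantees.

Earlier proofs spend most of their effort on finding a balanced separator.
The algorithm of~\cite{Wang16}, following work on undirected trees~\cite{Jagadish13}, sorts the path between two random nodes, locates every other node relative to this path by binary search, and starts over unless the path contains a balanced edge.
In~\cite{Janardhanan20}, a separator is found by randomized binary search among the ancestors of a random node, which costs $\O(n\log^3 n)$ queries in total for constant $d$.
In~\cite[Section~4]{Afshar20}, subtree sizes are estimated by sampling, which gives $\O(n\log n)$ queries for constant $d$.
The simplest earlier proof that we know of is by Roychoudhury and Yadav~\cite[Section~4]{Roychoudhury22}.
They sort the ancestors of a random node, binary search among them for a candidate centroid, test the candidate by extracting the subtrees of all its children, and repeat until the test succeeds.
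Recursing around the centroid takes $\O(dn\log n + n\log^2 n)$ expected time.
With two further levels of sampling and a Chernoff bound, they obtain $\O(dn\log n)$~\cite[Section~5]{Roychoudhury22}.
Their later paper~\cite{Roychoudhury23} reaches $\O(dn\log_d n)$.
(Our comparison of methods refers to~\cite{Roychoudhury22}.)

The ideas closest to ours come from a different problem: learning a \emph{binary} tree from queries that name the closest pair among three leaves.
For that problem, Emamjomeh-Zadeh and Kempe~\cite[Section~3]{Emamjomeh18} split the leaves into three groups at the lowest common ancestor of two random leaves, in the manner of quicksort~\cite{Hoare62}.
Afshar, Goodrich, Matias and Osegueda~\cite[Section~3]{Afshar20} use this split without testing its balance, and analyze it by drawing the larger subtree of each node on the left.
Both the choice of pivots and the ordering of subtrees by size are thus already present in these papers.

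We show that a split of this kind also works for path queries and for every degree.
Our contribution is Lemma~\ref{lem:cut}, which bounds the size of the detached subtree from both sides in terms of the postorder numbers of the two pivots.
After this lemma, the shape of the tree plays no role, and what remains is a quicksort calculation.
No separator has to be proved to exist, searched for, or verified.
The proof relies on no outside result other than Markov's inequality, and it yields $\O(dn\log n)$ expected time (Theorem~\ref{thm:main}).
Sharpening one inequality yields $\O(dn\log_d n)$ for $d\geq 2$, with the same algorithm (Theorem~\ref{thm:sharp}).
We claim only the proofs as new, and not the bounds.

\section{Preliminaries} \label{sec:prelims}

This section fixes the model, and introduces the edge that the algorithm cuts and the numbering that the analysis uses.

Let $T=(V,E)$ be a directed rooted tree with $n$ nodes, whose edges point away from the root.
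We assume only that every node has at most $d$ children, which holds in particular when all degrees are at most $d$.
If $T$ has a directed path from $x$ to $y$, then $x$ is an \emph{ancestor} of $y$, and $y$ is a \emph{descendant} of $x$.
Every node counts as its own ancestor and descendant.
We write $D(x)$ for the set of descendants of $x$.

\begin{definition}
The \emph{path query} $Q(x,y)$ returns $1$ if $x$ is an ancestor of $y$, and $0$ otherwise.
\end{definition}

The algorithm is given $V$ and must output $E$.
Asking a query and drawing a uniformly random entry of an array each take constant time.
The value $Q(x,x)=1$ is known without asking.

Suppose that $u$ is not an ancestor of $v$.
On the path from the root to $u$, the ancestors of $v$ form an initial segment, which contains the root but not $u$.
Exactly one edge of the path leaves this segment.

\begin{definition} \label{def:cut}
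Suppose that $u$ is not an ancestor of $v$.
The \emph{branching edge} of $(u,v)$ is the edge $(p,c)$, where $p$ is the lowest common ancestor of $u$ and $v$, and $c$ is the highest ancestor of $u$ that is not an ancestor of $v$.
\end{definition}

\begin{definition} \label{def:order}
A \emph{largest-first postorder} of a tree lists the subtrees of the children of the root, from largest to smallest, each in largest-first postorder, and then lists the root.
Ties are broken arbitrarily.
\end{definition}

In the analysis, we identify the nodes with their positions $1,\dots,n$ in such a list, as in Figure~\ref{fig:cut}.
Each set $D(x)$ is then an interval of integers that ends at $x$.
The algorithm never sees these numbers.

\begin{figure}
\begin{center}
\begin{tikzpicture}[
  vertex/.style={circle, draw, fill=white, inner sep=0pt, minimum size=16pt},
  pivot/.style={vertex, fill=red!20}]
\filldraw[draw=blue!50, fill=blue!5, thick] (-0.3,-0.45) rectangle (2.45,2.45);
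\node[vertex] (n11) at (5,4) {$11$};
\node[vertex] (n10) at (6.2,3) {$10$};
\node[vertex, label=above left:{$p$}] (n9) at (3.8,3) {$9$};
\node[vertex] (n8) at (5.3,2) {$8$};
\node[vertex] (n7) at (3.8,2) {$7$};
\node[pivot, label=right:{$v$}] (n6) at (4.3,1) {$6$};
\node[vertex] (n5) at (3.3,1) {$5$};
\node[vertex, label=left:{$c$}] (n4) at (1.3,2) {$4$};
\node[vertex] (n3) at (1.9,1) {$3$};
\node[pivot, label=left:{$u$}] (n2) at (0.7,1) {$2$};
\node[vertex] (n1) at (0.7,0) {$1$};
\foreach \s/\t in {11/9,11/10,9/7,9/8,7/5,7/6,4/2,4/3,2/1}
  \draw[->, thick] (n\s) -- (n\t);
\draw[->, very thick, red] (n9) -- (n4);
\end{tikzpicture}
\end{center}
\vspace{-0.15in}
\caption{A tree numbered in largest-first postorder.
The branching edge of $(2,6)$ is $(9,4)$, and cutting it detaches the boxed interval $D(4)=[1,4]$.
The interval $D(9)$ consists of $[1,4]$, $[5,7]$ and $[8,8]$, followed by $9$.}
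\label{fig:cut}
\end{figure}

\begin{lemma} \label{lem:cut}
Let $T$ be a directed rooted tree with at most $d$ children per node, numbered in largest-first postorder.
If $u<v$, then $u$ is not an ancestor of $v$, and the branching edge $(p,c)$ of $(u,v)$ satisfies
\[
\frac{v-u}{d} \;\leq\; |D(c)| \;<\; v \; .
\]
\end{lemma}
\noindent(All proofs are in Appendix~\ref{sec:proofs}.)

\section{Algorithm} \label{sec:algorithm}

We now describe the algorithm and state its running time.
It receives the node set $S$ of a connected subtree of $T$, initially $S=V$.
If $|S|=1$, it stops.
Otherwise, it takes three steps.
(Appendix~\ref{sec:pseudocode} has the pseudocode.)

\begin{enumerate}
\item Draw a uniformly random ordered pair $(u,v)$ of distinct nodes of $S$.
Exchange them if $u$ is an ancestor of $v$.
\item Find and output the branching edge $(p,c)$ of $(u,v)$.
\item Recurse on the descendants of $c$ in $S$, and on the rest of $S$.
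\end{enumerate}

The ancestors of $u$ are totally ordered by $Q$.
Hence finding $p$ and $c$ amounts to computing one minimum and one maximum, which takes a single pass over $S$.
A second pass collects the descendants of $c$.

Lemma~\ref{lem:cut} explains why the cut does not need to be tested.
With constant probability, $v-u$ and $n-v$ are both of order $n$, and then each side of the cut has $\Omega(n/d)$ nodes.
The proof simply averages the lemma over all pairs.

\begin{theorem} \label{thm:main}
Let $T$ be a directed rooted tree with $n\geq 2$ nodes and at most $d$ children per node.
Algorithm~\ref{alg:main} always outputs exactly the edges of $T$.
In expectation, it asks at most $48\,dn\ln n$ path queries and takes $\O(dn\log n)$ time.
For every $\delta\in(0,1)$, it takes $\O(\frac{1}{\delta}\,dn\log n)$ time with probability at least $1-\delta$.
\end{theorem}

This gives both guarantees of~\cite[Theorem~1]{Wang16}, with a factor of $\log n$ to spare.

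\section{Extension to the Optimal Bound} \label{sec:extension}

The proof of Theorem~\ref{thm:main} uses the estimate $\ln(1-x)\leq -x$, which loses a factor of about $\log d$ on a cut that detaches $n/d$ nodes.
Avoiding this loss recovers the bound of~\cite{Roychoudhury23}.

\begin{theorem} \label{thm:sharp}
Let $d\geq 2$.
On a directed rooted tree with $n\geq 2$ nodes and at most $d$ children per node, Algorithm~\ref{alg:main} takes $\O(dn\log_d n)$ expected time.
\end{theorem}

Bastide and Groenland~\cite{Bastide23} showed that a randomized algorithm that is always correct needs $\Omega(dn\log_d n)$ path queries in expectation, when $n$ is sufficiently large in terms of $d$.
In that range, Algorithm~\ref{alg:main} is therefore optimal among such algorithms, up to a constant factor.

\section{Concluding Remarks}

The branching edge of a random pair can be found in linear time, and on average it is balanced enough for divide and conquer.
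We have not tried to optimize constants.
It would be interesting to determine the leading constant in the worst-case expected number of queries of Algorithm~\ref{alg:main}, and the trees that attain it.

\begin{thebibliography}{9}

\bibitem{Afshar20}
Ramtin Afshar, Michael~T. Goodrich, Pedro Matias, and Martha~C. Osegueda.
\newblock Reconstructing biological and digital phylogenetic trees in parallel.
\newblock {\em European Symposium on Algorithms}, 2020.
\newblock arXiv:2006.15259.

\bibitem{Bastide23}
Paul Bastide and Carla Groenland.
\newblock Tight distance query reconstruction for trees and graphs without long induced cycles.
\newblock arXiv:2306.05979.

\bibitem{Emamjomeh18}
Ehsan Emamjomeh-Zadeh and David Kempe.
\newblock Adaptive hierarchical clustering using ordinal queries.
\newblock {\em ACM-SIAM Symposium on Discrete Algorithms}, 2018.
\newblock arXiv:1708.00149.

\bibitem{Hoare62}
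C.~A.~R. Hoare.
\newblock Quicksort.
\newblock {\em The Computer Journal}, 5(1):10--16, 1962.

\bibitem{Jagadish13}
M.~Jagadish and Anindya Sen.
\newblock Learning a bounded-degree tree using separator queries.
\newblock {\em Algorithmic Learning Theory}, pages 188--202, 2013.

\bibitem{Janardhanan20}
Mano~Vikash Janardhanan and Lev Reyzin.
\newblock On learning a hidden directed graph with path queries.
\newblock arXiv:2002.11541, 2020.

\bibitem{Roychoudhury22}
Jishnu Roychoudhury and Jatin Yadav.
\newblock Efficient algorithms for sorting in trees.
\newblock arXiv:2205.15912, 2022.

\bibitem{Roychoudhury23}
Jishnu Roychoudhury and Jatin Yadav.
\newblock An optimal algorithm for sorting in trees.
\newblock {\em Foundations of Software Technology and Theoretical Computer Science, LIPIcs}, 284:7:1--7:14, 2023.

\bibitem{Wang16}
Zhaosen Wang and Jean Honorio.
\newblock Reconstructing a bounded-degree directed tree using path queries.
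\newblock {\em Allerton Conference on Communication, Control, and Computing}, pages 506--513, 2019.
\newblock arXiv:1606.05183, 2016.

\end{thebibliography}

\appendix

\section{Detailed Algorithm} \label{sec:pseudocode}

The pseudocode below is complete; it has no subroutines.

\begin{algorithm}[H]
\caption{Reconstruct}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the node set $S$ of a connected subtree of $T$, stored as an array
\STATE \textbf{if} $|S|=1$ \textbf{then return}
\STATE Draw an ordered pair $(u,v)$ of distinct nodes of $S$ uniformly at random \label{lin:draw}
\STATE \textbf{if} $Q(u,v)=1$ \textbf{then} exchange $u$ and $v$ \label{lin:swap}
\STATE $p \leftarrow$ None, $c \leftarrow u$
\FOR{each $x\in S$ with $Q(x,u)=1$}
  \IF{$Q(x,v)=1$}
    \STATE \textbf{if} $p=$ None or $Q(p,x)=1$ \textbf{then} $p\leftarrow x$
  \ELSE
    \STATE \textbf{if} $Q(x,c)=1$ \textbf{then} $c\leftarrow x$
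  \ENDIF
\ENDFOR
\STATE Output the edge $(p,c)$
\STATE $A \leftarrow \{x\in S : Q(c,x)=1\}$
\STATE \textbf{Reconstruct}($A$), \textbf{Reconstruct}($S\setminus A$)
\end{algorithmic}
\end{algorithm}

\section{Detailed Proofs} \label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
The interval $D(u)$ ends at $u$, so it does not contain $v$, and the branching edge $(p,c)$ is defined.
The interval $D(c)$ contains $u$ but not $v$, so it lies within $\{1,\dots,v-1\}$.
Hence $|D(c)|<v$.

The interval $D(p)$ consists of the intervals of the children of $p$, longest first, followed by $p$.
Since $u\in D(c)$ and $v\leq p$, the numbers $u,\dots,v-1$ are covered by $D(c)$ and the child intervals that come after it.
These are at most $d$ intervals in all, and none is longer than $D(c)$.
Hence $v-u\leq d\,|D(c)|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
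\emph{Correctness.}
Consider the first call, with $S=V$.
After Line~\ref{lin:swap}, $u$ is not an ancestor of $v$.
Among the ancestors of $u$, the loop selects the lowest one that is an ancestor of $v$, and the highest one that is not.
Thus $(p,c)$ is the branching edge.
Deleting it leaves two directed rooted trees, on $A=D(c)$ and on $V\setminus A$, each with at most $d$ children per node.
A path of $T$ between two nodes of the same part stays in that part, so $Q$ answers path queries correctly for both trees.
By induction, every edge of $T$ is output exactly once, and nothing else is output.

\medskip\noindent
\emph{One cut.}
Let $a=|A|$ and $b=n-a$.
Number $T$ in largest-first postorder.
If the pair drawn in Line~\ref{lin:draw} has $u<v$, then by Lemma~\ref{lem:cut} no exchange occurs, and
\begin{align} \label{eq:sides}
a\geq \frac{v-u}{d} \; , \qquad b\geq n-v+1 \; .
\end{align}
Each ordered pair has probability $\frac{1}{n(n-1)}$.
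Keeping only the pairs with $u<v$, we get
\begin{align} \label{eq:product}
\E[ab] \;\geq\; \sum_{1\leq u<v\leq n}\frac{(v-u)(n-v+1)}{d\,n(n-1)}
\;=\; \frac{\binom{n+2}{4}}{d\,n(n-1)} \;\geq\; \frac{n^2}{24d} \; .
\end{align}
For the equality, note that $(v-u)(n-v+1)$ counts the four-element subsets of $\{1,\dots,n+2\}$ whose smallest element is $u$ and whose third smallest is $v+1$.

From $\ln(1-x)\leq -x$ we have $\ln a\leq \ln n-b/n$ and $\ln b\leq \ln n-a/n$.
Therefore
\begin{align} \label{eq:drop}
\E[a\ln a+b\ln b] \;\leq\; n\ln n-\frac{2\,\E[ab]}{n} \;\leq\; n\ln n-\frac{n}{12d} \; .
\end{align}

\medskip\noindent
\emph{Total cost.}
Let $W$ be the sum of $|S|$ over all calls with $|S|\geq 2$.
Apart from its recursive calls, each of these takes $\O(|S|)$ time and evaluates $Q$ at most $4|S|+1$ times, including the free value $Q(u,u)$.
Charging calls on single nodes to their callers, the algorithm takes $\O(W)$ time and asks at most $4W$ queries.

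We show by induction on $n$ that $\E[W]\leq 12\,dn\ln n$ for every tree with $n$ nodes and at most $d$ children per node.
For $n=1$ we have $W=0$.
For $n\geq 2$, condition on the first pair and apply the induction hypothesis to the two parts.
Together with~\eqref{eq:drop}, this gives
\begin{align} \label{eq:induction}
\E[W] \;\leq\; n+12d\;\E[a\ln a+b\ln b] \;\leq\; 12\,dn\ln n \; .
\end{align}
Finally, by Markov's inequality, $W\leq \frac{12}{\delta}\,dn\ln n$ with probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
We keep the notation of the previous proof and improve~\eqref{eq:drop}.
The function
\[
f(x)=x\ln\frac{n}{x}+(n-x)\ln\frac{n}{n-x}
\]
is positive and concave on $(0,n)$, and symmetric about $n/2$.
Hence it is nondecreasing on $(0,n/2]$.

For a drawn pair with $u<v$, let $t=(v-u)(n-v+1)/(dn)$.
By~\eqref{eq:sides}, we have $0<t\leq\min(a,b)$.
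Also $t\leq n/(4d)$, because $(v-u)+(n-v+1)\leq n$.
Thus
\[
f(a)=f(\min(a,b))\;\geq\; f(t)\;\geq\; t\ln\frac{n}{t}\;\geq\; t\ln(4d) \; .
\]
Set $t=0$ for the other pairs.
The sum in~\eqref{eq:product} equals $n\,\E[t]$, so $\E[t]\geq n/(24d)$.
With $K=24d/\ln(4d)$, we obtain
\[
\E[a\ln a+b\ln b] \;=\; n\ln n-\E[f(a)] \;\leq\; n\ln n-\frac{n}{K} \; .
\]
The induction in~\eqref{eq:induction}, with $K$ in place of $12d$, now gives $\E[W]\leq Kn\ln n\leq 24\,dn\log_d n$.
\end{proof}

\end{document}
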